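\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\knows}[2]{#1\,\mathsf{k}\,#2}
\newcommand{\dec}{{\bigcirc}}
\newcommand{\gdia}{\widehat{\Diamond}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\Bt}{\mathrm{B4}}
\newcommand{\Be}{\mathrm{B45}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{The Price of Negation Completeness\\
(Lower Bounds for Epistemic Deciders)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kramer obtains negation-complete interactive proofs (LDiiP) from negation-incomplete ones (LiiP) by choosing a function inside an accessibility relation, and he suggests mixing both kinds in one logic. We measure what this choice adds. Let $\B$ be LiiP with proof consistency. Over every extension of $\B$ by axiom schemas, mixing is conservative and preserves decidability, and negation-complete proofs can be defined from the others by a computable translation. Three lower bounds limit these results. First, over $\B$, with or without introspection, every such definition has doubly exponential length in the worst case, whichever choices it makes. Our translation meets this bound. In $\B$, deciding $N$ variables takes exactly $2^N-1$ distinct modal subformulas. Second, some theorems of $\B$ have proofs of length $n^{O(1)}$ with negation completeness, but need $2^{\Omega(n^{1/4})}$ lines in the Hilbert system $\B$, which has no substitution rule. Third, there is a coNP-complete extension of $\B$ whose mixed logic is coNEXPTIME-complete. This is the largest possible jump from coNP.

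\bigskip\noindent
\textbf{Keywords:} epistemic deciders, interactive proofs, modal Skolem functions, negation completeness, non-monotonicity, proof speed-up, succinctness.
\end{abstract}

\section{Introduction}
This paper is about the cost of turning negation-incomplete interactive proofs into negation-complete ones. In Kramer's logic LiiP \cite{LiiP}, a message may prove neither $\phi$ nor $\neg\phi$ to an agent. In his logic LDiiP \cite{LDiiP}, it proves exactly one of them, and is called an \emph{epistemic decider}. Kramer passes from the first logic to the second by choosing one successor in each accessibility relation. He does so first by the Axiom of Choice, and then by an explicit function on message histories.

We ask how far this passage can be improved. Can the formulas of LiiP make the choice themselves, and if so, at what cost?

\subsection{Motivation}
\subsubsection{Theoretical concept}
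Write $\Box$ for a proof modality of LiiP and $\dec$ for its negation-complete counterpart. Kramer notes that $\Box\phi\to\dec\phi$ is sound in a logic with both \cite[Section~2.2.1]{LDiiP}. In this \emph{mixed} logic, $\dec$ is a Skolem function for the statement that every state has a successor. This raises three questions. Is $\dec$ definable from $\Box$? Does it yield new theorems about $\Box$, or shorter proofs of old ones? Does it make the decision problem harder?

None of the answers is automatic. Adding a converse modality to a normal modal logic need not be conservative; see \cite{HL}. For the cost of eliminating first-order Skolem functions, see \cite{Avigad}. Moreover, the axioms do not determine $\dec$. Succinctness results such as \cite{BKS} bound the formulas equivalent to a given one, whereas we need a bound for every way of choosing.

\subsubsection{Practical application}
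Kramer's intended application is accountability, where a log file must let a judge decide whether an agent behaved correctly. Suppose that the judge must rule on $N$ independent issues, and that her verdicts must be jointly compatible with the evidence. Our bounds say that every rule for doing so is exponentially long in $N$ when written in the language of evidence. The cause is non-monotonicity, which Kramer identifies as a price of negation completeness \cite[Fact~1]{LDiiP}. Growing evidence can force exponentially many reversals of verdicts, and a short formula cannot change its value so often.

\subsection{Contribution}
\paragraph{Conceptual contributions}
Let $\B$ be LiiP with the consistency axiom $\neg\Box\bot$, which the mixed logic proves in any case. Let $\Be$ be $\B$ with positive and negative introspection. We show that deciders can be eliminated over every extension of $\B$ by axiom schemas, even a Kripke-incomplete one (Theorem~\ref{thm:elim}). We then prove three lower bounds.
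\begin{enumerate}
\item \emph{Definitions.} A formula of length $n$ can be translated into one of length $2^{2^{O(n)}}$. Over $\B$ and over $\Be$, every definition needs length $2^{2^{\Omega(n)}}$, already for one variable and two messages (Theorem~\ref{thm:def}).
\item \emph{Proofs.} Deciders can be removed from a proof of size $s$ at cost $2^{O(s)}$. Over $\B$, a cost of $2^{s^{\Omega(1)}}$ is necessary (Theorem~\ref{thm:speed}). Over $\Be$ the cost is polynomial (Proposition~\ref{prop:intro}). Here size counts distinct subformulas.
\item \emph{Decision.} The mixed logic reduces to its base logic in exponential time. For a suitable base logic, the complexity rises from coNP-complete to coNEXPTIME-complete (Theorem~\ref{thm:jump}).
\end{enumerate}
These bounds concern axiomatic systems, not the particular frame of message histories in \cite{LDiiP}. We know of no earlier bounds for the mixed logic.

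\paragraph{Technical contributions}
Our translation carries out Lindenbaum's construction inside the object language. Topologically, it is the classical continuous selection that takes the least point of a closed set \cite{Michael}. We add advice variables, which make the translation faithful.

The bound on definitions starts from a folklore removal argument for finding an element of a set by non-adaptive queries; see \cite{Fortnow,KRW} for that problem. We combine it with a count of changes of value along a chain, in the tradition of Markov \cite{Markov}, to handle nested modalities. Gottlob \cite{Gottlob} showed that trees of NP queries are weak in a related sense.

The lower bound on proofs uses Hrube\v{s}'s monotone interpolation for modal logics \cite{Hrubes07,Hrubes09}, developed further by Je\v{r}\'abek \cite{Jerabek}. We adapt it to LiiP and apply it to formulas that become easy with a decider. The complexity bound uses a cardinality restriction to force a grid, as Tobies \cite{Tobies} does in description logic.

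\subsection{Roadmap}
Section~\ref{sec:syn} defines the systems and the translation, and states the results on proofs. Section~\ref{sec:sem} proves the lower bound on definitions and then treats completeness and complexity. The longer proofs are in the appendix.

\section{LiiP with deciders}
\subsection{Syntactically}\label{sec:syn}
\begin{definition}[Language]
Fix a finite non-empty set of agents $a,b,\dots$ and data constants $d_0,d_1,\dots$ \emph{Messages} are built by pairing and signing:
\[ M::=a\mid d_i\mid (M,M)\mid \{M\}_a. \]
An \emph{index} is a triple $\mu=(M,a,C)$, where $C$ is a set of agents. \emph{Mixed formulas} are given by
\[ \phi::=p_i\mid \knows{a}{M}\mid\neg\phi\mid\phi\land\phi\mid\Box_\mu\phi\mid\dec_\mu\phi. \]
\emph{Base formulas} are those without $\dec$. We write $\kappa_\mu$ for the atom $\knows{a}{M}$ (``$a$ knows $M$'') and $\Diamond_\mu$ for $\neg\Box_\mu\neg$. The other connectives are abbreviations, and $\bot$ is a fixed propositional contradiction.
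\end{definition}
In Kramer's notation, $\Box_\mu\phi$ is $M::_a^C\phi$, and for $C=\emptyset$, $\dec_\mu\phi$ is $M\veebar_a\phi$. All our proofs also work if $\dec_\mu$ is available only for $C=\emptyset$. The subscripts $0$ and $1$ on modalities stand for $(d_0,a,\emptyset)$ and $(d_1,a,\emptyset)$, for a fixed agent $a$.

The \emph{length} of a formula or proof is its number of symbols, with the subscripts of $p_i$ and $d_i$ in unary. Thus there are $2^{O(n)}$ formulas of length at most $n$. The \emph{size} of a formula or proof is its number of distinct subformulas. We put $\psi^1:=\psi$ and $\psi^0:=\neg\psi$.

\begin{definition}[Base systems]
The Hilbert system $\B$ has finitely many axiom schemas for classical propositional logic, and the following:
\begin{itemize}
\item the term axioms $\knows{a}{a}$, \ $\knows{a}{M}\to\knows{a}{\{M\}_a}$, \ $\knows{a}{\{M\}_b}\to\knows{a}{(M,b)}$, and $(\knows{a}{M}\land\knows{a}{M'})\leftrightarrow\knows{a}{(M,M')}$;
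\item (K) $\Box_\mu(\phi\to\psi)\to(\Box_\mu\phi\to\Box_\mu\psi)$;
\item (T) $\Box_\mu\phi\to(\kappa_\mu\to\phi)$, \quad (D) $\neg\Box_\mu\bot$, \quad (S) $\Box_\mu\kappa_\mu$;
\item peer review: for $b\in C\cup\{a\}$,
\[\Box_{((M,b),a,C)}\phi\to\Box_{(\{M\}_a,b,C\cup\{a\})}\bigl(\knows{a}{M}\land\Box_{(M,a,C)}\phi\bigr);\]
\item group decomposition: $\Box_{(M,a,C\cup C')}\phi\to\Box_{(M,a,C)}\phi$.
\end{itemize}
Its rules are \emph{modus ponens}, necessitation, and \emph{bitonicity}: from $\knows{a}{M}\leftrightarrow\knows{a}{M'}$ infer $\Box_{(M,a,C)}\phi\leftrightarrow\Box_{(M',a,C)}\phi$.

A \emph{base system} is $\B$ with any further set of base formulas as axioms, closed under substitution for the $p_i$. The system $\Bt$ adds (4) $\Box_\mu\phi\to\Box_\mu\Box_\mu\phi$, and $\Be$ also adds (5) $\neg\Box_\mu\phi\to\Box_\mu\neg\Box_\mu\phi$.
\end{definition}
Thus $\B$ is LiiP \cite[Definition~2]{LiiP} with (D) added. Axiom (S) is listed for convenience. It is derivable in LiiP from peer review with $b=a$, bitonicity and group decomposition.

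\begin{definition}[Mixed systems]
For a base system $L$, the system $L^\circ$ has the axiom schemas and rules of $L$ over mixed formulas. In addition it has the laws of LDiiP for each $\dec_\mu$, namely (K), (T), (D), (S), necessitation and
\[ \text{(NC)}\quad \dec_\mu\phi\lor\dec_\mu\neg\phi, \]
and the \emph{bridge} $\Box_\mu\phi\to\dec_\mu\phi$.
\end{definition}

A decider must stay at the current state when its message is known. We therefore use the guarded diamond
\[ \gdia_\mu\psi:=(\kappa_\mu\land\psi)\lor(\neg\kappa_\mu\land\Diamond_\mu\psi). \]
In $\B$ it is monotone and distributes over disjunction. Also, $\B$ proves $\gdia_\mu\top$, $\neg\gdia_\mu\bot$ and $\gdia_\mu\psi\to\Diamond_\mu\psi$.

\begin{fact}\label{fact:boole}
In $L^\circ$, each $\dec_\mu$ commutes with the Boolean connectives, and $\dec_\mu\psi\to\gdia_\mu\psi$ is provable.
\end{fact}
\begin{proof}
By normality, $\dec_\mu$ commutes with $\land$. By (D) and (NC) it commutes with $\neg$, as in \cite[Theorem~2]{LDiiP}. The bridge for $\neg\psi$ then gives $\dec_\mu\psi\to\Diamond_\mu\psi$. Combine this with (T).
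\end{proof}

\begin{definition}[Definitions and deciders]
A \emph{translation} maps mixed formulas to base formulas, fixes atoms, and commutes with $\neg$, $\land$ and every $\Box_\mu$. It is a \emph{definition in $L$} if it sends theorems of $L^\circ$ to theorems of $L$.

A \emph{decider in $L$ for} base formulas $\psi_1,\dots,\psi_N$ is a tuple of base formulas $\delta_1,\dots,\delta_N$ such that
\[ L\vdash\bigwedge_i\delta_i^{u_i}\to\Diamond_0\bigwedge_i\psi_i^{u_i}\qquad\text{for all }u\in\{0,1\}^N. \]
\end{definition}
So a decider gives verdicts that are jointly possible. By Fact~\ref{fact:boole}, every definition $\tau$ yields the decider $\delta_i:=\tau(\dec_0\psi_i)$. We do not require a definition to be computable or to commute with substitution.

We now construct translations. Take a finite or infinite list $\phi_1,\phi_2,\dots$ of distinct mixed formulas, each preceded by its proper subformulas. Take also base formulas $q_{\mu,i}$, called \emph{advice}. The idea is to decide $\phi_1,\phi_2,\dots$ in turn, following the advice whenever both verdicts are still possible.

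Formally, $\tau\phi_i$ is defined by recursion on $i$, together with the following formulas. Here $\varepsilon$ is the empty word, $t\in\{0,1\}^{i-1}$, $b\in\{0,1\}$ and $\bar b=1-b$.
\begin{align*}
\chi_\varepsilon&:=\top, & \chi_{tb}&:=\chi_t\land(\tau\phi_i)^b,\\
S^\mu_\varepsilon&:=\top, & S^\mu_{tb}&:=S^\mu_t\land\gdia_\mu\chi_{tb}\land\bigl(q_{\mu,i}^{\,b}\lor\neg\gdia_\mu\chi_{t\bar b}\bigr),\\
&& h^\mu_i&:=\bigvee_{t\in\{0,1\}^{i-1}}S^\mu_{t1}.
\end{align*}
We put $\tau(\dec_\mu\phi_i):=h^\mu_i$. The other clauses are those of every translation.

\begin{lemma}[Selection]\label{lem:sel}
For every $\mu$ and every position $n$ in the list, $\B$ proves the following.
\begin{enumerate}
\item Exactly one of the formulas $S^\mu_t$ with $t\in\{0,1\}^n$ holds.
\item $S^\mu_t$ implies $\gdia_\mu\chi_t$, and it implies $(h^\mu_i)^{t_i}$ for all $i\le n$.
\item $F(h^\mu_1,\dots,h^\mu_n)\to\gdia_\mu F(\tau\phi_1,\dots,\tau\phi_n)$, for each propositional formula $F(z_1,\dots,z_n)$.
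\end{enumerate}
\end{lemma}
\begin{proof}
Omit $\mu$. The implication $S_t\to\gdia\chi_t$ holds by definition, or by $\gdia\top$ if $t=\varepsilon$. Hence $S_t$ implies $\gdia\chi_{t0}\lor\gdia\chi_{t1}$. Assume $S_t$. If both disjuncts hold, then $S_{tb}$ holds just for the advised $b$. If only $\gdia\chi_{tb}$ holds, then $S_{tb}$ holds and $S_{t\bar b}$ fails. So $S_{t0}$ and $S_{t1}$ partition $S_t$, which gives 1 and 2.

For 3, argue by cases on $S_t$. In that case the antecedent has the value $F(t)$. If $F(t)=1$, then $\chi_t$ implies $F(\tau\phi_1,\dots,\tau\phi_n)$, and we apply the monotonicity of $\gdia$.
\end{proof}

\begin{theorem}[Elimination]\label{thm:elim}
Let $L$ be a base system.
\begin{enumerate}
\item There is a computable definition in $L$ that sends formulas of length $n$ to formulas of length $2^{2^{O(n)}}$.
\item A base formula with an $L^\circ$-proof of size $s$ has an $L$-proof of size $2^{O(s)}$. In particular, $L^\circ$ is conservative over $L$.
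\item From a mixed formula $\phi$ of length $n$ one can compute, in time $2^{O(n^2)}$, a base formula $\phi^*$ such that $L^\circ\vdash\phi$ iff $L\vdash\phi^*$. In particular, $L^\circ$ is decidable if $L$ is.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:elim}.
\end{proof}

Although deciders give no new base theorems, they can shorten proofs exponentially.

\begin{theorem}[Speed-up]\label{thm:speed}
There are base formulas $\theta_n$ with $\B^\circ$-proofs of length $n^{O(1)}$ such that every proof of $\theta_n$ in $\B$, or even in $\Bt$, contains $2^{\Omega(n^{1/4})}$ distinct instances of \textup{(K)}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:speed}.
\end{proof}

The theorem does not extend to negative introspection.

\begin{proposition}[Introspection]\label{prop:intro}
If \textup{(4)} and \textup{(5)} are axioms of $L$, then Theorem~\ref{thm:elim}.2 holds with size $s^{O(1)}$. Moreover, $p_1,\dots,p_N$ then have a decider in $L$ with $N$ distinct boxed subformulas.
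\end{proposition}
\begin{proof}
See Appendix~\ref{app:intro}.
\end{proof}

\subsection{Semantically}\label{sec:sem}
A \emph{frame} consists of a set of states, a relation $R_\mu$ for each index, and a truth set for each atom $\knows{a}{M}$. A \emph{model} adds truth sets for the $p_i$. Base formulas have the usual Kripke semantics. We write $R[s]$ for the set of $R$-successors of $s$.

\subsubsection{Concretely}
For lower bounds it suffices to consider frames in which all agents know the same. The \emph{support} $\supp M$ is the set of data constants in $M$. The support of an index, or of a box, is that of its message.

\begin{definition}[Plain frames]
A frame is \emph{plain} if each state $s$ has a set $K(s)$ of data constants such that:
\begin{itemize}
\item $\knows{a}{M}$ holds at $s$ iff $\supp M\subseteq K(s)$;
\item $R_\mu$ is a serial and transitive relation $R_Z$ that depends only on the support $Z$ of $\mu$;
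\item $sR_Zs'$ implies $Z\subseteq K(s')$, and $Z\subseteq K(s)$ implies $sR_Zs$.
\end{itemize}
It is \emph{Euclidean} if all $R_Z$ are Euclidean.
\end{definition}
Our frames contain a state $\omega$ that knows all data. Unless we say otherwise, the relations are the \emph{default} ones: $R_Z[s]=\{s\}$ if $Z\subseteq K(s)$, and $R_Z[s]=\{\omega\}$ otherwise. We write $R_0$ and $R_1$ for $R_{\{d_0\}}$ and $R_{\{d_1\}}$.

\begin{lemma}[Soundness]\label{lem:sound}
Theorems of $\Bt$ are valid on plain frames, and theorems of $\Be$ on Euclidean plain frames. If either system proves $\knows{a}{M}\leftrightarrow\knows{a}{M'}$, then $\supp M=\supp M'$.
\end{lemma}
\begin{proof}
Use induction on proofs, for validity on the whole class. All boxes displayed in any one axiom schema have the same support. Hence peer review reads $\Box\phi\to\Box(\kappa\land\Box\phi)$, and group decomposition is trivial. The other axioms, \emph{modus ponens} and necessitation are standard.

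For each set $Z$, the default frame on $\{s,\omega\}$ with $K(s)=Z$ is plain and Euclidean. So a valid premise of bitonicity forces $\supp M=\supp M'$, and then the conclusion is valid.
\end{proof}

The next fact is a quantitative form of non-monotonicity. Think of $X$ as the set of possibilities that the evidence leaves open.

\begin{fact}\label{fact:chain}
Suppose that $v(X)\in X$ for every non-empty $X\subseteq\{0,1\}^N$. Then there is a chain $X_1\supset\dots\supset X_{2^N}\neq\emptyset$ along which $v$ changes at every step.
\end{fact}
\begin{proof}
Put $X_1:=\{0,1\}^N$ and $X_{j+1}:=X_j\setminus\{v(X_j)\}$.
\end{proof}

\begin{theorem}[Cost of definitions]\label{thm:def}
Let $N,n\ge1$.
\begin{enumerate}
\item In $\B$, and in $\Bt$, the least number of distinct boxed subformulas in a decider for $p_1,\dots,p_N$ is exactly $2^N-1$.
\item In $\Be$, every decider for $p_1,\dots,p_N$ has at least $2^{N-1}$ occurrences of boxes.
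\item There are $2^n$ formulas $\psi_w$ of length $O(n)$, built from one variable, $\Box_0$ and $\Box_1$, with the following property. For every definition $\tau$ in $\B$, $\Bt$ or $\Be$, some $\tau(\dec_0\psi_w)$ has at least
\[ 2^{\,2^n-n-1} \]
occurrences of boxes. For $\B$ and $\Bt$, the same bound holds for distinct boxed subformulas.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $U=\{0,1\}^N$. For each non-empty $X\subseteq U$ we build two models on $\{r\}\cup X\cup\{\omega\}$. In both, $K(r)=\emptyset$ and $R_0[r]=X$. For $u\in X$ we put $K(u)=\{d_0\}$, and $p_i$ holds at $u$ iff $u_i=1$. All variables are otherwise false. In the \emph{fan}, $R_0[u]=\{u\}$ for $u\in X$. In the \emph{cluster}, $R_0[u]=X$. Both frames are plain, and the cluster is Euclidean.

Fix a decider. Use fans for $\B$ and $\Bt$, and clusters for $\Be$. Let $v(X)\in U$ list the truth values of $\delta_1,\dots,\delta_N$ at $r$. By Lemma~\ref{lem:sound}, $v(X)\in X$. Take the chain of Fact~\ref{fact:chain}. At each of its $2^N-1$ steps, some $\delta_i$ changes its value at $r$.

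\smallskip\noindent\emph{Part 1.}
In fans, truth at a state other than $r$ does not depend on $X$. Hence a boxed formula with non-empty support, once true at $r$, stays true as $X$ shrinks. It therefore changes at most once along the chain. Boxes with empty support act as the identity, and atoms do not change. So each step needs a boxed subformula of its own, and there are at least $2^N-1$ of them.

Conversely, order $U$ linearly. For each $u$ except the last, let
\[ Q_u:=\Diamond_0\bigvee_{u'\le u}\ \bigwedge_i p_i^{u'_i}. \]
Select the first $u$ for which $Q_u$ holds, or the last element of $U$ if there is none. Each bit of the selected element is a Boolean combination of the $Q_u$. By normality and (D), these bits form a decider.

\smallskip\noindent\emph{Part 2.}
A \emph{core formula} is built with $\neg$, $\land$ and a single box $\Box$ from constants that denote fixed subsets of $\{r\}\cup U$. At stage $j$ it has a truth set $\|\psi\|_j\subseteq\{r\}\cup U$. Here $\Box\psi$ is true everywhere if $X_j\subseteq\|\psi\|_j$, and false everywhere otherwise.

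On the states $\{r\}\cup X_j$ of the clusters, every base formula is equivalent to a core formula that is independent of $j$ and has no more boxes. To see this, work from the outside in. Delete boxes with empty support, and write $\Box$ for those with support $\{d_0\}$. Replace atoms, and subformulas headed by any other box, by constants. This is possible because their truth values do not depend on $X$.

Say that $\psi$ \emph{gains} at step $j$ if $\|\psi\|_{j+1}\not\subseteq\|\psi\|_j$, and \emph{loses} if $\|\psi\|_j\not\subseteq\|\psi\|_{j+1}$. We claim that a core formula with $b$ boxes gains at most $b$ times and loses at most $b$ times. The proof is by induction. Constants do neither, and negation exchanges gains and losses. A conjunction gains or loses only when a conjunct does the same. If $\Box\psi$ loses at step $j$, then
\[ X_{j+1}\subseteq X_j\subseteq\|\psi\|_j\quad\text{and}\quad X_{j+1}\not\subseteq\|\psi\|_{j+1}, \]
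so $\psi$ loses at that step. Finally, $\Box\psi$ has only two possible truth sets, so it gains at most once more than it loses. This proves the claim.

Hence a formula with $b$ boxes changes at most $2b$ times at $r$. The decider thus has at least $\lceil(2^N-1)/2\rceil=2^{N-1}$ boxes.

\smallskip\noindent\emph{Part 3.}
Let $N=2^n$, and index the coordinates of $U$ by words $w\in\{0,1\}^n$. We store each $u\in U$ in a tree below $u$, using a single variable $p$. Take the full binary tree of depth $n$ with root $u$, and give each leaf one further child. At depths $1,\dots,n$, let $p$ hold exactly at right children. At the child of the leaf with address $w$, let $p$ hold iff $u_w=1$.

Read the subscripts of $d$, $R$ and $\Diamond$ modulo 2. A node at depth $j\ge1$ knows only $d_j$, and its $R_j$-successors are the children of its parent. For $0\le j\le n$, the $R_{j+1}$-successors of a node at depth $j$ are its own children. The enlarged frames are still plain, and the clusters are still Euclidean. The formula
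\[ \psi_w:=\Diamond_1\bigl(p^{w_1}\land\Diamond_2(p^{w_2}\land\dots\land\Diamond_n(p^{w_n}\land\Diamond_{n+1}p)\dots)\bigr) \]
holds at $u$ iff $u_w=1$.

No relation leads from a new node back to $\{r\}\cup X$. So truth at the new nodes does not depend on $X$, and both lower bounds apply unchanged to deciders for the $\psi_w$. The formulas $\tau(\dec_0\psi_w)$ form such a decider. One of these $N$ formulas therefore contributes at least $2^{N-1}/N=2^{2^n-n-1}$ to the count.
\end{proof}

In particular, no fixed formula $\delta(p)$ defines $\dec_0\psi$ as $\delta(\psi)$ in these systems, since that would give linear length. Parts 1 and 2 also bound deciders from below in the ordinary logics KD and KD45, which are subsystems of $\B$ and $\Be$.

\subsubsection{Abstractly}
A \emph{functionalisation} of a frame adds functions $f_\mu$ such that $sR_\mu f_\mu(s)$ for all $s$, and $f_\mu(s)=s$ whenever $\kappa_\mu$ holds at $s$. The formula $\dec_\mu\phi$ holds at $s$ iff $\phi$ holds at $f_\mu(s)$. This is the passage from LiiP to LDiiP, applied to an arbitrary frame.

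\begin{corollary}[Transfer of adequacy]\label{cor:transfer}
Suppose that the theorems of a base system $L$ are exactly the base formulas valid on a class $\mathcal F$ of frames. Then the theorems of $L^\circ$ are exactly the mixed formulas valid on all functionalisations of frames in $\mathcal F$. In particular, completeness for finite frames transfers.
\end{corollary}
\begin{proof}
By (D), (T) and (S), each $R_\mu$ is serial, is reflexive where $\kappa_\mu$ holds, and leads only to such states. So the axioms of $L^\circ$ are valid on functionalisations. \emph{Modus ponens} and necessitation preserve validity. By conservativity, each conclusion of bitonicity in an $L^\circ$-proof is a substitution instance of a theorem of $L$. This proves soundness.

Now suppose that $L^\circ\nvdash\phi$. Then $\phi^*$ fails in a model on a frame in $\mathcal F$. By Appendix~\ref{app:elim}, $\phi^*=\tau\phi$, where $\tau$ is built from a list $\phi_1,\dots,\phi_n$ of the subformulas of $\phi$. For each $\mu$ and $s$, Lemma~\ref{lem:sel} gives a unique $t\in\{0,1\}^n$ such that $S^\mu_t$ holds at $s$, and $\gdia_\mu\chi_t$ holds there too. Put $f_\mu(s):=s$ if $\kappa_\mu$ holds at $s$. Otherwise choose a successor satisfying $\chi_t$. In both cases, $h_i^\mu$ holds at $s$ iff $\tau\phi_i$ holds at $f_\mu(s)$. By induction, $\phi_i$ and $\tau\phi_i$ have the same truth set. Hence $\phi$ fails.
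\end{proof}

Our last example shows that the reduction in Theorem~\ref{thm:elim}.3 cannot be made polynomial, even with introspection.

\begin{theorem}[Complexity jump]\label{thm:jump}
If the set of theorems of a base system $L$ is in coNP, then that of $L^\circ$ is in coNEXPTIME. There is a base system $\G$ extending $\Be$ such that $\G$ is coNP-complete and $\G^\circ$ is coNEXPTIME-complete.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:jump}.
\end{proof}
Since NP differs from NEXPTIME by the nondeterministic time hierarchy theorem, there is no polynomial-time many-one reduction from $\G^\circ$ to $\G$.

\section{Conclusion}
Over every base system, the choice behind negation-complete proofs can be made within the base language. Over $\B$, doing so takes doubly exponential formulas and can make proofs exponentially longer. Over a suitable extension, allowing the choice raises the complexity by a full exponential.

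We leave open the exact exponent of the speed-up, and whether it survives a substitution rule. We also leave open whether Theorem~\ref{thm:jump} has an example with finitely many axiom schemas.

\appendix
\section{Remaining proofs}
\subsection{Proof of Theorem~\ref{thm:elim}}\label{app:elim}
\paragraph{Translating a proof}
Take any advice, and any list containing all subformulas of an $L^\circ$-proof. We show that $L$ proves the translation of each line.

Since $\tau$ commutes with the base connectives, it sends mixed instances of axioms of $L$ to axioms of $L$. It also preserves applications of the rules of $L$. For the laws of $\dec=\dec_\mu$ we use Lemma~\ref{lem:sel}.3, displaying only the arguments that occur in $F$.
\begin{itemize}
\item For (K), apply $z_1\land z_2\land\neg z_3$ to $\phi\to\psi$, $\phi$ and $\psi$. For (D), apply $z$ to $\bot$. For (NC), apply $\neg z_1\land\neg z_2$ to $\phi$ and $\neg\phi$. In each case the negation of the translated axiom implies $\gdia$ of a contradiction, which is refutable.
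\item For (T), the lemma gives $\tau(\dec\phi)\to\gdia\tau\phi$, and $\gdia\tau\phi$ implies $\kappa\to\tau\phi$.
\item For the bridge, it gives $\neg\tau(\dec\phi)\to\gdia\neg\tau\phi$, and $\gdia\neg\tau\phi$ implies $\neg\Box\tau\phi$.
\item Axiom (S) and necessitation follow from their versions for $\Box$ and the translated bridge.
\end{itemize}

\paragraph{Length}
Suppose that the list is sorted by length and has $I$ formulas of length at most $n$, and that their advice has length $n^{O(1)}$. For $m\le n$, let $\ell_m$ bound the lengths of the translations of listed formulas of length at most $m$. The formula $\tau(\dec_\mu\phi_i)$ is made of $2^{O(i)}$ connectives, indices, atoms, advice formulas and translations $\tau\phi_j$ with $j\le i$. Each such $\phi_j$ is shorter than $\dec_\mu\phi_i$. Hence $\ell_{m+1}\le2^{O(I)}(\ell_m+n^{O(1)})$ for $m<n$, and so $\ell_n\le2^{O(In)}$. The translation can be computed within a bound of the same form.

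\paragraph{Part 1}
List all mixed formulas by length, and use the advice $\top$. Then $I=2^{O(n)}$.

\paragraph{Part 2}
List the $s$ subformulas of the proof, and use the advice $\top$. The last line is a base formula, so $\tau$ fixes it. There are at most $s$ relevant indices and fewer than $2^{s+1}$ words $t$. Thus all the formulas $\chi_t$, $S^\mu_t$, $h^\mu_i$ and $\tau\phi_i$ together have size $2^{O(s)}$.

We use Lemma~\ref{lem:sel}.3 at most $s$ times, with formulas $F$ of bounded length. Its proof consists of $2^{O(s)}$ applications of fixed derived rules. Each application adds a bounded number of subformulas, so the whole proof has size $2^{O(s)}$.

\paragraph{Part 3}
List the subformulas of $\phi$ by length, so that $I\le n$. For the indices in $\phi$, let the $q_{\mu,i}$ be distinct fresh variables. Let all other advice be $\top$. Put $\phi^*:=\tau\phi$.

If $L^\circ\vdash\phi$, append the remaining subformulas of a proof to the list. This does not change $\tau\phi$, so $L\vdash\phi^*$.

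For the converse, let $\sigma$ substitute $\dec_\mu\phi_i$ for each fresh variable $q_{\mu,i}$. We show by induction on $j$ that $L^\circ\vdash\sigma\tau\phi_j\leftrightarrow\phi_j$. The only non-trivial case is $\phi_j=\dec_\mu\phi_i$, where $i<j$. For $t\in\{0,1\}^i$ put
\[ V_t:=\bigwedge_{l\le i}(\dec_\mu\phi_l)^{t_l}. \]
By Fact~\ref{fact:boole} and the induction hypothesis, $V_t$ implies $\sigma\gdia_\mu\chi_{t'}$ for every prefix $t'$ of $t$. It also implies $\sigma q_{\mu,l}^{\,t_l}$ for every $l\le i$. Hence $V_t$ implies $\sigma S^\mu_t$, and so $(\sigma h^\mu_i)^{t_i}$ by Lemma~\ref{lem:sel}.2. The $V_t$ cover all cases. Therefore $L^\circ\vdash\sigma h_i^\mu\leftrightarrow\dec_\mu\phi_i$, which completes the induction.

Now if $L\vdash\phi^*$, then $L^\circ\vdash\sigma\phi^*$, and so $L^\circ\vdash\phi$.\qed

\subsection{Proof of Theorem~\ref{thm:speed}}\label{app:speed}
Put $k=\lfloor\sqrt n\rfloor$. We use two published results.
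\begin{itemize}
\item Every monotone circuit that accepts the $n$-vertex graphs with a $(k+1)$-clique and rejects the $k$-colourable ones has $2^{\Omega(n^{1/4})}$ gates \cite{AB}; this is the form used in \cite{Hrubes09}.
\item The propositional pigeonhole principle has proofs of polynomial length in classical Hilbert systems \cite{Buss}.
\end{itemize}
Let $i,j$ range over the $n$ vertices, $c,c'$ over $k+1$ clique positions, and $l$ over $k$ colours. Take variables $p_{ij}=p_{ji}$ for $i\ne j$, and variables $x_{ci}$ and $y_{il}$. Put
\begin{align*}
\alpha(p,x)&:=\bigwedge_c\bigvee_i x_{ci}\ \land\bigwedge_{c\ne c',\,i}\neg(x_{ci}\land x_{c'i})\ \land\bigwedge_{c\ne c',\,i\ne j}(x_{ci}\land x_{c'j}\to p_{ij}),\\
\beta(p,y)&:=\bigwedge_i\bigvee_l y_{il}\ \land\bigwedge_{l,\,i\ne j}\neg(y_{il}\land y_{jl}\land p_{ij}),\\
\theta_n&:=\neg\bigl(\alpha(\Box_0p,x)\land\Box_0\beta(p,y)\bigr).
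\end{align*}
A modality in front of a tuple of variables applies to each of them.

\paragraph{Short proofs with a decider}
The formula $\alpha\land\beta$ implies that the formulas $\bigvee_i(x_{ci}\land y_{il})$ put $k+1$ pigeons $c$ into $k$ holes $l$ without collision. So $\neg(\alpha\land\beta)$ has a classical proof of polynomial length. Substitution throughout that proof gives one of
\[ \neg\bigl(\alpha(\dec_0p,x)\land\beta(\dec_0p,\dec_0y)\bigr). \]
Since $\alpha$ is positive in $p$, the bridge gives $\alpha(\Box_0p,x)\to\alpha(\dec_0p,x)$. The bridge and Fact~\ref{fact:boole} give $\Box_0\beta(p,y)\to\beta(\dec_0p,\dec_0y)$. Both derivations use a bounded number of steps for each connective. Together they prove $\theta_n$ in polynomial length.

\paragraph{Long proofs without one}
For a base formula $\psi$, let $\psi^\dagger$ be the Boolean function obtained by erasing all boxes and making all atoms $\knows{a}{M}$ true. If $\Bt\vdash\psi$, then $\psi^\dagger=1$, by Lemma~\ref{lem:sound} for the frame $\{\omega\}$.

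Fix a $\Bt$-proof of $\theta_n$. Let its distinct instances of (K) be
\[ \Box_{\mu_g}(\phi_g\to\psi_g)\to(\Box_{\mu_g}\phi_g\to\Box_{\mu_g}\psi_g),\qquad g=1,\dots,m. \]
For a graph $H$ on the $n$ vertices, let $\mathcal E_H$ be the least set of Boolean functions that
\begin{enumerate}
\item contains $\beta$, and contains $p_{ij}$ for each edge $ij$ of $H$;
\item is closed upwards under implication;
\item contains $\psi_g^\dagger$ whenever it contains $\phi_g^\dagger$ and $(\phi_g\to\psi_g)^\dagger$.
\end{enumerate}

\emph{If $H$ is $k$-colourable, then $0\notin\mathcal E_H$.} Indeed, an assignment that describes $H$ and a colouring satisfies every member of $\mathcal E_H$.

\emph{If $H$ has a $(k+1)$-clique, then $0\in\mathcal E_H$.} Suppose otherwise. Define a Boolean valuation of base formulas as follows. The variables $x$ describe a clique, and the other variables are arbitrary. The atom $\knows{a}{M}$ is true iff $\supp M=\emptyset$. If $\mu$ has empty support, then $\Box_\mu\psi$ has the value of $\psi$. Otherwise $\Box_\mu\psi$ is true iff $\psi^\dagger\in\mathcal E_H$.

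We check by induction that every line of the proof is true. Propositional axioms and term axioms are true. So are modal axioms with empty support, since their displayed boxes act as the identity and $\kappa_\mu$ is true. For non-empty support:
\begin{itemize}
\item the instances of (K) in the proof are true by clause 3;
\item (T) is true because $\kappa_\mu$ is false;
\item (D) and (S) are true because $0\notin\mathcal E_H$ and $1\in\mathcal E_H$;
\item peer review, group decomposition and (4) are true because the antecedent and the consequent test the same function $\phi^\dagger$.
\end{itemize}
\emph{Modus ponens} preserves truth. A premise $\psi$ of necessitation is true by induction and has $\psi^\dagger=1$, so the conclusion is true for either kind of support. In bitonicity the two supports are equal by Lemma~\ref{lem:sound}, so the conclusion is true.

Hence $\theta_n$ is true. But $\Box_0\beta$ is true, and so is $\Box_0p_{ij}$ for every edge of $H$. Thus $\alpha(\Box_0p,x)$ is true and $\theta_n$ is false, a contradiction.

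It remains to compute whether $0\in\mathcal E_H$. Let $\mathcal D$ consist of $0$, $\beta$, all $p_{ij}$, and the functions named in clause 3. Then $|\mathcal D|=O(m+n^2)$. The set $\mathcal E_H\cap\mathcal D$ is obtained by applying clauses 1--3 inside $\mathcal D$, because the upward closure of the result satisfies all three clauses. This takes at most $|\mathcal D|$ rounds. Each round is computed by $O(|\mathcal D|^2)$ monotone gates, with the implications between members of $\mathcal D$ wired in.

We obtain a monotone circuit of size $O((m+n^2)^3)$ that separates the two classes of graphs. Hence $m=2^{\Omega(n^{1/4})}$.\qed

\subsection{Proof of Proposition~\ref{prop:intro}}\label{app:intro}
List the subformulas of the proof. For each index, which we omit, replace the definition of $h_i$ by
\begin{align*}
\gamma_0&:=\top, & e_i&:=\Diamond(\gamma_{i-1}\land\tau\phi_i),\\
\gamma_i&:=\gamma_{i-1}\land(\tau\phi_i\leftrightarrow e_i), & h_i&:=(\kappa\land\tau\phi_i)\lor(\neg\kappa\land e_i).
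\end{align*}
These formulas have total size $O(s^2)$. Axioms (5) and (4) give $e_i\to\Box e_i$ and $\neg e_i\to\Box\neg e_i$.

We derive $\Diamond\gamma_i$ by induction, starting from (D). If $e_i$ holds, combine it with $\Box e_i$. If it fails, then $\Diamond\gamma_{i-1}$ gives $\Diamond(\gamma_{i-1}\land\neg\tau\phi_i)$, which we combine with $\Box\neg e_i$. The same two implications give $e_i^b\to\Box(\gamma_s\to(\tau\phi_i)^b)$ for $i\le s$.

Lemma~\ref{lem:sel}.3 now follows. Under $\kappa$ it is trivial. Under $\neg\kappa$, argue by cases on the values of those $e_i$ for which $z_i$ occurs in $F$, and use $\Diamond\gamma_s$. For $F$ of bounded length this derivation has polynomial size. The proof can therefore be translated as in Appendix~\ref{app:elim}, with polynomial size.

For the list $p_1,\dots,p_N$ and the index $0$, the same facts show that $e_1,\dots,e_N$ is a decider. It has $N$ distinct boxed subformulas.\qed

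\subsection{Proof of Theorem~\ref{thm:jump}}\label{app:jump}
The upper bound follows from Theorem~\ref{thm:elim}.3.

\paragraph{The system}
Let $\mathcal G$ be the class of the following frames. The states form a disjoint union $A_0\cup A_1\cup\{\omega\}$, with $A_0$ and $A_1$ finite and non-empty. For some finite $Y\subseteq\{d_2,d_3,\dots\}$, each state in $A_i$ knows exactly $Y\cup\{d_i\}$. For $s\ne\omega$ we put $R_0[s]=A_0$ and $R_1[s]=A_1$. All other successor sets are the default ones. Finally, we require
\[ |A_0|\le4^n\quad\text{whenever }d_n\in Y. \]
These frames are plain and Euclidean. Let $\G$ have as further axioms all base formulas valid on $\mathcal G$.

These formulas are exactly the theorems of $\G$. The only point to check is closure under bitonicity. Suppose that $\knows{a}{M}\leftrightarrow\knows{a}{M'}$ is valid on $\mathcal G$. If one support is $\{d_0\}$ or $\{d_1\}$, then a frame with $Y=\emptyset$ shows that the supports are equal. Otherwise both relations are default ones, and they agree because the two atoms have the same truth set.

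\paragraph{$\G$ is coNP-complete}
Hardness is inherited from propositional logic. Suppose that a base formula $\phi$ holds at a state of a model on a frame in $\mathcal G$. Keep this state, $\omega$, and one state from each $A_i$. For each subformula $\Box_\mu\psi$ with support $\{d_i\}$, $i\in\{0,1\}$, also keep a state of $A_i$ that refutes $\psi$, if there is one. Delete from $Y$ the constants that do not occur in $\phi$.

The resulting frame is in $\mathcal G$ and has linearly many states. By induction, the subformulas of $\phi$ keep their truth values. So satisfiability is in NP.

\paragraph{$\G^\circ$ is coNEXPTIME-hard}
The following problem is NEXPTIME-complete; see \cite{vEB}. The input is a finite set $T$ of tiles, horizontal and vertical compatibility relations on $T$, a tile $t_0$, and $n\ge2$ in unary. The question is whether the $2^n\times2^n$ square has a compatible tiling with $t_0$ at the origin.

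Use a variable for each tile, and $2n$ variables for a binary address $(x,y)$. Let $\nu=((d_0,a),a,\emptyset)$, a second index with support $\{d_0\}$. Put
\[ \mathsf E\psi:=\dec_1\dec_0\psi,\qquad\mathsf N\psi:=\dec_1\dec_\nu\psi. \]
In a functionalisation, both denote maps from $A_0$ to $A_0$. Let $\lambda$ express the following:
\begin{itemize}
\item exactly one tile variable holds;
\item if $x<2^n-1$, then the address under $\mathsf E$ is $(x+1,y)$, and the tile under $\mathsf E$ is horizontally compatible with the present one;
\item if $y<2^n-1$, then the address under $\mathsf N$ is $(x,y+1)$, and the tile under $\mathsf N$ is vertically compatible with the present one.
\end{itemize}
For example, the increment of $x$ is expressed by $\mathsf Ex_i\leftrightarrow\neg(x_i\leftrightarrow\bigwedge_{j<i}x_j)$ for all bits $i$. So the formula
\[ \Theta:=\knows{a}{d_n}\ \land\ \Diamond_0(x=0\land y=0\land t_0)\ \land\ \Box_0\lambda \]
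can be written down in polynomial time.

Suppose that a tiling exists. Let $A_0$ be the square, labelled with its addresses and tiles. Let $A_1$ be a copy of $A_0$, and let $Y=\{d_n\}$. Let $f_1$ send each point of $A_0$ to its copy. Let $f_0$ and $f_\nu$ send the copy of $(x,y)$ to $(x+1,y)$ and $(x,y+1)$ respectively, modulo $2^n$. Complete these maps to a functionalisation. Then $\Theta$ holds on $A_0$.

Conversely, suppose that $\Theta$ holds at a state of a model on a functionalisation of a frame in $\mathcal G$. The state is not $\omega$, since there $\mathsf E$ is the identity and cannot increment the address $(0,0)$. Hence $d_n\in Y$ and $|A_0|\le4^n$. Starting at the origin and following $\mathsf E$ and $\mathsf N$, we find all $4^n$ addresses in $A_0$. So each address occurs exactly once, and the tile variables give a compatible tiling.

By Corollary~\ref{cor:transfer}, $\G^\circ\vdash\neg\Theta$ iff there is no tiling.\qed

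\end{document}
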